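# Computing with Quadratic Losses: PosSLP-Hardness and Doubly Exponentially Small Margins for Generalized Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

In Rothschild's simplification of optimal power flow, a line that receives $x$ units of power delivers $x-rx^2$. We ask what such a grid can compute when its supplies only just meet its demands. It turns out that it can determine the sign of any integer given by an arithmetic circuit.

As our main contribution, we show that feasibility is PosSLP-hard, already for constant demands and almost lossless lines. The same construction gives strictly feasible grids with $O(\ell)$ lines and encoding length polynomial in $\ell$ whose feasibility margin is at most $2^{-2^\ell}$. All their rational feasible flows need exponentially many bits. The margin assumption in Rothschild's approximation scheme can thus fail, and no polynomial-time algorithm can write a feasible flow in binary for every strictly feasible grid.

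As a secondary contribution, we consider grids in which the marginal gain of a line may vanish at its capacity. For these, it is PosSLP-hard to approximate the optimal cost within any given factor, even under strict feasibility.

## 1 Introduction

A grid has to meet all of its demands, so the first thing to know about it is whether this is possible. Rothschild (2023) studies a model in which power can be steered freely and every line has a quadratic loss. That thesis gives a fully polynomial-time approximation scheme (FPTAS) returning exactly feasible flows. The scheme assumes that $\log(1/b^{(0)})$ is polynomial in the input size, where the margin $b^{(0)}>0$ measures how far all constraints can be tightened at once. The thesis suggests that this bound should always hold, and it asks for a polynomial-time test of infeasibility.

Both points depend on a question that seems not to have been asked: what can a grid compute when it is operated at its limit?

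We show that it can evaluate the sign of an arbitrary arithmetic circuit. This refutes the suggested bound, and it shows that a polynomial-time infeasibility test would put PosSLP in P. Chapter 2 develops the gates, Chapter 3 assembles them into grids and proves the main theorem, and Chapter 4 treats the optimal cost.

### 1.1 Background

A *straight-line program* of length $\ell$ starts from $1$ and performs $\ell$ additions, subtractions or multiplications of earlier results.

**Problem 1 (PosSLP).** Given: a straight-line program with output $N\in\mathbb Z$. Task: decide whether $N>0$.

PosSLP is not known to lie in NP. It is complete, under polynomial-time Turing reductions, for the discrete decision problems solvable in polynomial time with unit-cost exact rational arithmetic (Allender et al., 2009).

The neighbours of our flow problem are tractable. Min-cost flows with linear losses have a strongly polynomial algorithm (Dadush et al., 2024), as do lossless flows with separable convex quadratic costs (Végh, 2016). For concave gains, the algorithms of Végh (2014) and Jiang et al. (2026) run in time polynomial in $\log(1/\varepsilon)$, but they may miss the demands by $\varepsilon$.

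The closest lower bounds we know concern much more flexible constraints. PosSLP reduces to semidefinite feasibility (Tarasov and Vyalyi, 2008) and to threshold questions for monotone polynomial systems (Etessami and Yannakakis, 2009). Khachiyan's repeated squaring gives convex programs with only doubly exponentially large solutions (see Ramana, 1997). Bienstock et al. (2023) force long solutions in a bounded non-convex system by relaxing a one-point set by a doubly exponentially small amount. We use both of these last two ideas. Since convex quadratic constraints are semidefinite representable, our main theorem strengthens that of Tarasov and Vyalyi.

Two obstacles keep these constructions from carrying over to grids. A flow can be split but not copied, so there is no evident fan-out. Moreover, a quadratic loss only subtracts, so repeated squaring yields a tiny deficit but not a tiny surplus.

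### 1.2 Problem statements

**Definition 1 (Grid).** A *grid* is a simple undirected graph $(V,E)$ with the following rational data.

- Every edge $e$ has a resistance $r_e>0$ and a capacity $u_e>0$ with $2r_eu_e\le1$.
- Every node $v$ has a supply $\sigma_v>0$ and a demand $\kappa_v>\sum_{e\ni v}u_e$.
- Every node $v$ has a positive, non-decreasing, piecewise constant marginal cost $\psi_v$ on $[0,\sigma_v]$.

Let $A$ contain both orientations of every edge, and let $\gamma_a(x)=x-r_ax^2$. A *flow* is an $x\in\mathbb R^A$ with $0\le x\le u$. Its net inflow and its *slack* at $v$ are
$$\operatorname{net}_v(x)=\sum_{a\in\delta_v^-}\gamma_a(x_a)-\sum_{a\in\delta_v^+}x_a,\qquad \operatorname{sl}_v(x)=\sigma_v-\kappa_v+\operatorname{net}_v(x).$$
The flow is *feasible* if all slacks are non-negative and no edge is used in both directions. Node $v$ then produces $\kappa_v-\operatorname{net}_v(x)\in[0,\sigma_v]$ and pays the integral of $\psi_v$ up to this amount. We denote the least total cost by $p^*$.

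**Problem 2 (Grid feasibility).** Given: a grid. Task: decide whether it has a feasible flow.

Grids are instances of Problem 4 of Rothschild (2023) with duration $1$, constant demands and limits on production rates. Different times do not interact in such instances, so our lower bounds also hold for the dynamic problem.

The thesis turns a grid into the following convex program. A super-source feeds each $v$ through lossless paths of total capacity $\sigma_v$. Each $v$ feeds its own sink, of demand $\kappa_v$, through a lossless arc of capacity $2\kappa_v$. Every arc has an in-flow $x_a\le u_a$ and an out-flow $0\le y_a\le\gamma_a(x_a)$. Every node other than the super-source must receive at least what it sends or demands.

The *margin* $b^{(0)}$ is the largest amount by which all these inequalities can be tightened simultaneously. The grid is *strictly feasible* if $b^{(0)}>0$.

**Lemma 1.** Let $b=\max_x\min_v\operatorname{sl}_v(x)$, where $x$ ranges over all flows. If $b>0$, then $0<b^{(0)}\le b$.

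*Proof.* Perturb a flow with positive slacks so that $0<x<u$, and take $y_a$ slightly below $\gamma_a(x_a)$. Let the supply paths carry slightly less than their capacities and the sink arcs slightly more than $\kappa_v$, wasting a little at every step. All inequalities are then strict. Conversely, restricting a point of margin $b^{(0)}$ to $A$ gives a flow whose slacks are at least $b^{(0)}$. ∎

### 1.3 Outlook

We compute with dual prices, since all lines at a node see the same price. There are three steps:

1. We construct gadgets that introduce nodes with new prices while keeping the required supplies easy to write down.
2. We chain these into a grid with exactly one feasible flow, whose prices run a given program.
3. We read off the sign of one price by lowering one capacity and adding one line.

## 2 Gadget development

### 2.1 Describing a grid by prices

Suppose that power is worth $\pi_v>0$ at $v$ and $\pi_w>\pi_v$ at $w$, and that the arc $(v,w)$ has resistance $r=1/(4c)$. Completing the square gives
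$$\pi_w\gamma(x)-\pi_vx=\text{const}-\pi_wr\,(x-x^*)^2,\tag{1}$$
where
$$x^*=2c\Big(1-\frac{\pi_v}{\pi_w}\Big),\qquad \gamma(x^*)=c\Big(1-\frac{\pi_v^2}{\pi_w^2}\Big).$$

**Definition 2 (Priced network).** A *priced network* has finitely many nodes with prices $\pi_v$, and rational arc weights $c_{vw}$ that are zero on absent arcs. Its *imbalance* at $v$ is
$$B_v=\sum_w2c_{vw}\frac{\pi_v}{\pi_w}-\sum_wc_{wv}\frac{\pi_w^2}{\pi_v^2}.$$

If the weights are non-negative and prices increase along arcs, then
$$\operatorname{net}_v(x^*)=B_v+\sum_wc_{wv}-2\sum_wc_{vw}.\tag{2}$$
We can hence write down supplies that fit $x^*$ exactly from the weights and imbalances alone, without knowing the prices. Our goal is therefore to add nodes with complicated prices while changing no imbalance.

### 2.2 Gadgets

In the rest of this chapter, a *function* is an element of $\mathbb Q(s,t)$ that is defined at the origin. It is *positive* if its value there is positive, and *normalized* if that value is $1$. Dividing a positive function by that value gives its *normalization*. Node prices are normalized functions, and all linear combinations have rational coefficients.

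To keep our networks acyclic, we give every node a birth time and a layer, which is low, middle or high. There are two *hubs* of price $1$, a low node $\bot$ and a high node $\top$. They are the only nodes born at time $0$. An arc is *admissible* if it leads

- to a strictly higher layer, or
- from a low node to a later-born low node, or
- from a high node to an earlier-born high node.

Admissible arcs form no cycle.

A *port* for $p$ consists of a low node $p^-$, a middle node $p^0$ and a high node $p^+$, all of price $p$. For $p=1$ we always use one fixed port with $1^-=\bot$ and $1^+=\top$. The *hub arcs* of a port are the arcs $(\bot,v)$ and $(v,\top)$ for its nodes $v$, loops excluded.

**Definition 3 (Gadget).** Let $P\ni1$ be a finite set of normalized functions. A *gadget over $P$* is a priced network with the following properties.

- All its arcs are admissible and all its imbalances are zero.
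- It has an *input port* for every $p\in P$. The nodes born at time $1$ are exactly the non-hub nodes of these ports.
- Only hub arcs of input ports may have negative weight.

An arc is *free* if it has positive weight or is a hub arc of an input port. A port is *free* if all its hub arcs are. A positive function is *derivable* if some gadget has a free port for its normalization.

Enlarging $P$ preserves derivability. We can extend a gadget $H$ in two ways, and both keep its free arcs free.

- **Adding.** Add another gadget that shares only the input ports with $H$. This provides free ports for any finitely many derivable functions.
- **Absorbing.** Let $H'$ be a priced network on the nodes of $H$ and some later-born nodes, with admissible arcs and zero imbalances. If its negative arcs are free in $H$, then $MH+H'$ is a gadget for all large $M$. The positive arcs of $H'$ are free in it.

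### 2.3 Exchanging nodes

Let $\mathcal U$ be the cone generated by all $p^2$, and $\mathcal W$ the cone generated by all $1/p$, where $p$ is derivable.

A function $f$ is *$\mathcal U$-bounded* if $1\pm\varepsilon f\in\mathcal U$ for some $\varepsilon>0$. It is a *$\mathcal U$-unit* if moreover $f-\varepsilon\in\mathcal U$ for some $\varepsilon>0$. We use the same terms for $\mathcal W$, and we omit the cone when we mean both.

Bounded functions form a vector space, and positive combinations of units are units. If a positive combination of generators of a cone is bounded for that cone, then so is each of these generators.

A derivable $p$ is *central* if $p^2$ is $\mathcal U$-bounded and $1/p$ is $\mathcal W$-bounded.

**Lemma 2.** Let a gadget have free ports for $p$ and $q$, where $p^2$ is $\mathcal U$-bounded and $1/q$ is $\mathcal W$-bounded. Then it can be extended so that $(p^-,q^0)$ and $(p^0,q^+)$ are free.

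*Proof.* By boundedness we can write
$$1=\sum_{i\ge1}\alpha_ip_i^2=\sum_{j\ge1}\beta_j/q_j$$
with positive coefficients and normalized derivable $p_i,q_j$, where $p_1=p$ and $q_1=q$. Add free ports for the other $p_i$ and $q_j$.

Put $v_i=p_i^-$ and $w_j=q_j^0$, and put $v_0=\bot$, $w_0=\top$ and $\alpha_0=\beta_0=-1$. Let $H'$ have weight $\alpha_i\beta_j$ on $(v_i,w_j)$ for all $i,j\ge0$, adding up repeated arcs. Its imbalances vanish because
$$\sum_{i\ge0}\alpha_i\pi_{v_i}^2=\sum_{j\ge0}\beta_j/\pi_{w_j}=0.$$
Its negative terms lie on hub arcs of free ports, so we can absorb it. Then $(p^-,q^0)$ is free. For the other arc, use $v_i=p_i^0$ and $w_j=q_j^+$. ∎

Consider finitely supported vectors indexed by the normalized derivable functions $q$.

- A *tail vector* is a $\xi\ge0$ with $\xi_1>0$ such that $q^2$ is $\mathcal U$-bounded whenever $\xi_q>0$. It *represents* $\sum_q\xi_qq^2$.
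- A *head vector* is a $\zeta\ge0$ with $\zeta_1>0$ such that $1/q$ is $\mathcal W$-bounded whenever $\zeta_q>0$. It *represents* $\sum_q\zeta_q/q$.

Every unit is represented by a vector of each kind.

**Definition 4 (Cell).** A *cell* $(p,\xi,\zeta)$ consists of a positive function $p$, called its price, a tail vector $\xi$ and a head vector $\zeta$, such that
$$\sum_q\xi_qq^2=p^3\sum_q\zeta_q/q.$$
Its *load* is the pair $(\xi/p,\ p^2\zeta)$.

**Lemma 3.** Suppose that a linear combination of loads of cells is zero, and that every cell with a negative coefficient has a central price. Then every cell with a positive coefficient has a derivable price.

*Proof.* For rational $\lambda>0$, the cells $(\lambda p,\xi,\zeta)$ and $(p,\xi/\lambda,\lambda^2\zeta)$ have the same load. We may thus assume that all prices are normalized. Take a gadget with free ports for all $q$ in the supports and for the prices of the negative cells.

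To *install* a cell with multiplier $\mu$ at a node $v$ of price $p$, add weight $2\mu\xi_q$ to $(q^-,v)$ and weight $\mu\zeta_q$ to $(v,q^+)$, for every $q$. By Definition 4, this contributes zero to $B_v$. It contributes $4q\,\mu\xi_q/p$ to the imbalance of $q^-$ and $-q^{-2}\mu p^2\zeta_q$ to that of $q^+$. The effect on the imbalances is thus linear in the load.

Install each negative cell at $p^0$, with three times its coefficient as multiplier. Install each positive cell at three newborn nodes, one in each layer, with its coefficient as multiplier. These arcs are admissible and together have zero imbalances.

By Lemma 2, we can first make all the negative arcs free, so the installed network can be absorbed. Since $\xi_1,\zeta_1>0$, the three new nodes of each positive cell form a free port. ∎

Our first source of vanishing combinations is the following. Suppose that $(a_i/y_j,\xi_i,\zeta_j)$ is a cell for all $i$ and $j$. Then
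$$\sum_i\alpha_ia_i^2=0\ \text{ and }\ \sum_j\beta_jy_j=0\quad\Longrightarrow\quad\sum_{i,j}\alpha_i\beta_j\Big(\frac{y_j}{a_i}\xi_i,\ \frac{a_i^2}{y_j^2}\zeta_j\Big)=0.\tag{3}$$
Indeed, the first component vanishes on summing over $j$, and the second on summing over $i$.

### 2.4 Spaces of prices

Boundedness asks for non-constant functions whose squares sum to a constant. We take them from the circle. Let $C_s$ be the span of
$$1,\qquad X_1=\frac{1-s^2}{1+s^2},\qquad X_2=\frac{2s}{1+s^2},$$
and define $C_t$ likewise. Write $LL'$ for the span of all products of an element of $L$ and an element of $L'$. Then $C_s^m$ consists of all $f/(1+s^2)^m$ with $f\in\mathbb Q[s]$ of degree at most $2m$.

From now on, a *space* is one of the finite-dimensional vector spaces $C_s^iC_t^j$. The phrase "near $1$" means in a sufficiently small neighbourhood of $1$ in the space at hand. Functions near $1$ are positive.

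A *design* of a space $L$ is a finite set $Y\subseteq L$ of positive functions such that

- $Y$ spans $L$, and the squares of its elements span $L^2$;
- $1$ is a strictly positive combination of all $y\in Y$, and also of all $y^2$.

For each design we fix linear maps $\beta:L\to\mathbb Q^Y$ and $\alpha:L^2\to\mathbb Q^Y$ with
$$f=\sum_y\beta_y(f)\,y,\qquad h=\sum_y\alpha_y(h)\,y^2,$$
all of whose coordinates are positive at $1$, and hence near $1$.

The nine functions $1+\varepsilon(iX_1+jX_2)$ with $i,j\in\{-1,0,1\}$ sum to $9$, and their squares sum to $9+6\varepsilon^2$. They form a design of $C_s$ for all small $\varepsilon>0$. The pairwise products of two designs form a design of the product space. Thus every space has designs arbitrarily near $1$.

**Definition 5.** A space $L$ is *available* if $f/g$ is derivable for all $f,g\in L$ near $1$. It is *supported* if there is a unit $\omega$ such that every function in $\omega L^3$ is bounded.

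We say that $g$ is *linked* to a design $Y$ if $y/g$ and $g/y$ are derivable for all $y\in Y$.

**Lemma 4.** Let $Y$ be a design of $L$. The following hold for all $f,g\in L$ in a neighbourhood of $1$ that depends only on $Y$.

(a) If $g$ is linked to $Y$, then every function in $L/g$ is bounded and $f/g$ is a unit.

(b) If $f$ and $g$ are linked to $Y$ and $f/g$ is derivable, then $f/g$ is central.

In particular, if $L$ is available, then all these conclusions hold for all $f,g$ near $1$.

*Proof.* We have
$$1=\sum_y\alpha_y(g^2)(y/g)^2=\sum_y\beta_y(g)\,y/g$$
with positive coefficients. If $g$ is linked to $Y$, it follows that $L^2/g^2\supseteq L/g$ is $\mathcal U$-bounded and that $L/g$ is $\mathcal W$-bounded. For small $\varepsilon>0$, the function
$$f/g-\varepsilon=\sum_y\alpha_y(fg-\varepsilon g^2)(y/g)^2=\sum_y\beta_y(f-\varepsilon g)\,y/g$$
lies in both cones. This proves (a). For (b), note that $(f/g)^2\in L^2/g^2$ and $g/f\in L/f$. For the last claim, choose $Y$ near $1$. ∎

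**Lemma 5.** Let $L$ be supported, with unit $\omega$. There are linear maps $\xi,\zeta$ on $L^3$ such that, for $h$ near $1$, $\xi(h)$ is a tail vector and $\zeta(h)$ is a head vector, both representing $\omega h$.

*Proof.* Take a basis $1,h_1,\dots,h_m$ of $L^3$. For a small $\varepsilon>0$, take non-negative vectors $\xi_i^\pm$ expressing $1\pm\varepsilon\omega h_i$ as elements of $\mathcal U$. Since $\xi_i^++\xi_i^-$ expresses the constant $2$, all squares involved are $\mathcal U$-bounded.

Put $\xi(h_i)=(\xi_i^+-\xi_i^-)/(2\varepsilon)$. For a small $\delta>0$, let $\xi(1)$ be $\delta\sum_i(\xi_i^++\xi_i^-)$ plus a tail vector representing the unit $\omega-2m\delta$. The support of $\xi(1)$ contains that of every $\xi(h_i)$, so $\xi(h)$ is a tail vector for $h$ near $1$. The construction of $\zeta$ is the same. ∎

### 2.5 Multiplying prices

**Lemma 6.** Let $L_1$ and $L_2$ be available. Assume that (a) $L_1^3$ and $L_2^3$ are available, or (b) $L_1L_2$ is supported. Then $f_1f_2/(g_1g_2)$ is central for all $f_i,g_i\in L_i$ near $1$.

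*Proof.* Choose designs $Y_i$ of $L_i$ near $1$, and then take $f_i,g_i$ still nearer. For small $\varepsilon>0$, the expansions of $g_1^2-\varepsilon f_1^2$ and $f_2-\varepsilon g_2$ in these designs have positive coefficients. We can hence write
$$g_1^2=\sum_{a\in Y_1\cup\{f_1\}}\alpha_aa^2,\qquad f_2=\sum_{y\in Y_2\cup\{g_2\}}\beta_yy$$
with positive coefficients. With $h=g_1f_2$, this gives
$$\sum_a\alpha_a(af_2)^2-h^2=0,\qquad\sum_y\beta_y\,g_1y-h=0.$$

We apply (3) to the numerators $af_2$ and $h$ and the denominators $g_1y$ and $h$. To obtain cells, we need one function $\omega$ such that $\omega$ times the cube of each numerator has a tail vector, and $\omega$ times the cube of each denominator has a head vector. In case (b), Lemma 5 provides this. In case (a), take $\omega=h^{-3}$. The functions to be represented are then $a^3/g_1^3$, $y^3/f_2^3$ and $1$, which are units by Lemma 4.

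The cells with negative coefficients have prices $a/g_1$ and $f_2/y$, which are central by Lemma 4. By Lemma 3, $f_1f_2/(g_1g_2)$ is derivable.

This holds for all $f_i,g_i$ in some neighbourhoods of $1$. Let $Y$ be the product of two designs inside these neighbourhoods. Then $f_1f_2$ and $g_1g_2$ are linked to $Y$, and Lemma 4(b) gives centrality near $1$. ∎

### 2.6 Adding prices

We next pass from products to their sums. Suitable groups of cells have a total load that is a cubic polynomial in a parameter. Two such groups can then be traded for three others, as in two-point Gaussian quadrature.

**Lemma 7.** Let $L$ be supported over $P$, and let $\Sigma\subseteq L$ contain designs arbitrarily near $1$. Then there is a finite $\Sigma_0\subseteq\Sigma$ with the following property. If all quotients of elements of $\Sigma_0$ are central over some $P'\supseteq P$, then $L$ is available over $P'$.

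*Proof.* By Lemma 5, there is a neighbourhood $\mathcal N$ of $1$ such that $(a/y,\xi(a^3),\zeta(y^3))$ is a cell for all $a,y\in\mathcal N$. It remains a cell over $P'$. Denote its load by $\Lambda(a,y)$.

Choose a design $Y\subseteq\Sigma\cap\mathcal N$. Choose a convex open neighbourhood $\mathcal N'\subseteq\mathcal N$ of $1$ on which $\beta(f)$ and $\alpha(f^2)$ are positive, where $\alpha,\beta$ belong to $Y$. Choose a second design $Y'\subseteq\Sigma\cap\mathcal N'$, and put $\Sigma_0=Y\cup Y'$.

Let $\mathcal K$ be the cone generated by all $\Lambda(a,y)$ with $a,y\in\mathcal N$ and all $-\Lambda(a,y)$ with $a,y\in\Sigma_0$. Then $\mathcal K_0=\mathcal K\cap(-\mathcal K)$ is a vector space. If a positive combination of elements of $\mathcal K$ lies in $\mathcal K_0$, then so does each of them. By Lemma 3, $\Lambda(f,g)\in\mathcal K_0$ implies that $f/g$ is derivable over $P'$. It thus suffices to prove this membership for all $f,g\in\mathcal N'$.

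For $f\in\mathcal N'$, consider the following elements of $\mathcal K$:
$$Z(f)=\sum_{y\in Y}\beta_y(f)\Lambda(f,y)=\Big(\xi(f^3),\ f^2\sum_{y\in Y}\beta_y(f)\frac{\zeta(y^3)}{y^2}\Big),$$
$$Z'(f)=\sum_{a\in Y}\alpha_a(f^2)\Lambda(a,f)=\Big(f\sum_{a\in Y}\alpha_a(f^2)\frac{\xi(a^3)}{a},\ \zeta(f^3)\Big).$$
The denominators involving $f$ have cancelled. Both right-hand sides are homogeneous cubic polynomials in the coordinates of $f$.

We claim that $\{f\in\mathcal N':Z(f)\in\mathcal K_0\}$ is convex. Let $f_0,f_1$ belong to it, put $f_\lambda=(1-\lambda)f_0+\lambda f_1$, and fix a rational $\mu\in(0,1)$. Take $\varepsilon>0$ with $f_{-\varepsilon},f_{1+\varepsilon}\in\mathcal N'$. The fourth divided difference of the cubic $\lambda\mapsto Z(f_\lambda)$ at
$$-\varepsilon<0<\mu<1<1+\varepsilon$$
is zero, and its five coefficients have signs $+,-,+,-,+$. A positive combination of $Z(f_{-\varepsilon})$, $Z(f_\mu)$ and $Z(f_{1+\varepsilon})$ therefore lies in $\mathcal K_0$. Hence $Z(f_\mu)\in\mathcal K_0$, as claimed.

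This convex set contains $Y'$. By homogeneity, the polynomial $Z$ vanishes modulo $\mathcal K_0$ on the cone generated by $Y'$. That cone has non-empty interior in $L$, so $Z$ vanishes identically modulo $\mathcal K_0$. The same argument applies to $Z'$.

Since the coefficients in $Z$ and $Z'$ are positive, we obtain
$$\Lambda(f,y)\in\mathcal K_0\quad\text{and}\quad\Lambda(a,g)\in\mathcal K_0\qquad\text{for all }f,g\in\mathcal N',\ a,y\in Y.$$
Finally, apply (3) to the relations $f^2-\sum_a\alpha_a(f^2)a^2=0$ and $g-\sum_y\beta_y(g)y=0$. This expresses $\Lambda(f,g)$ linearly in terms of the loads $\Lambda(f,y)$, $\Lambda(a,g)$ and $\Lambda(a,y)$, all of which lie in $\mathcal K_0$. ∎

**Corollary 1.** If $L_1$ and $L_2$ are available and $L_1L_2$ is supported, then $L_1L_2$ is available.

*Proof.* Let $\Sigma$ consist of the products $f_1f_2$ with $f_i\in L_i$ near $1$, and combine Lemmas 6(b) and 7. ∎

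### 2.7 Final gadgets

Gadgets can only be chained if their outputs have the same form as their inputs. We achieve this by making spaces of arbitrarily high degree available over one finite set.

Let $\varphi(s)=s/(1+s^2)$. For an integer $K\ge2$, define
$$s\ominus t=\frac{\varphi(s)-\varphi(t)}K,\qquad s\odot t=\frac{\varphi(s)\varphi(t)}K.$$

**Proposition 1.** There are an integer $K\ge2$ and a finite set $P$ of normalized functions of one variable, containing $1$ and $1+s$, with the following property. For each $\circ\in\{\ominus,\odot\}$, some gadget over $\{p(s),p(t):p\in P\}$ has a free port for every $p(s\circ t)$ with $p\in P$.

*Proof.* **Step 1: $C_s$ is available.** Start with the set consisting of $1$, $1+s$, and the normalizations of $y$ and $1/y$ for all $y$ in a design of $C_s^3$. By Lemma 4(a) with $g=1$, the space $C_s$ is supported over this set, with $\omega=1$.

Fix a design $Y$ of $C_s$. Let $\Sigma$ be its neighbourhood from Lemma 4, and take $\Sigma_0$ from Lemma 7. Obtain $P$ by adding the normalized quotients of all elements of $Y\cup\Sigma_0$. The quotients of $\Sigma_0$ are now central by Lemma 4(b), so $C_s$ is available.

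From here on we work over $\{p(s),p(t):p\in P\}$. By symmetry, $C_t$ is available as well.

**Step 2: every $C_s^m$ and $C_t^m$ is available.** Put
$$d=3m,\qquad\tau=\frac1{1+s^2},\qquad g_k=1+k\delta\tau\in C_s,\qquad\omega=\prod_{k=1}^d\frac1{g_k},$$
where $\delta>0$ is small. Partial fractions in the variable $\delta\tau$ give $\omega=\sum_k\mu_k/g_k$, where the $\mu_k$ sum to $1$ and do not depend on $\delta$. Hence
$$\omega=\frac1d\sum_{k=1}^d\frac{g_k-dk\mu_k\delta\tau}{g_k}.$$
For small $\delta$, Lemma 4 shows that each summand is a unit, so $\omega$ is a unit.

The set $\omega C_s^{d}$ consists of all $f/\prod_k(1+k\delta+s^2)$ with $\deg f\le2d$. By partial fractions in $s$, it equals $\sum_kC_s/g_k$, which is bounded by Lemma 4. Thus $C_s^m$ is supported for every $m$. Corollary 1 and induction show that it is available, and the same holds for $C_t^m$.

**Step 3: every $C_s^mC_t^m$ is available.** Apply Lemma 6(a) to $C_s^{3m}$ and $C_t^{3m}$. It shows that $1$ is linked to a design of $(C_s^mC_t^m)^3$. By Lemma 4(a), $C_s^mC_t^m$ is supported with $\omega=1$, and Corollary 1 applies.

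**Step 4: choosing $K$.** Write each $p\in P$ as $f/g$, where $f$ and $g$ are polynomials with $f(0)=g(0)=1$. Let $m\geq1$ bound all their degrees. As $K\to\infty$, both $f(s\circ t)$ and $g(s\circ t)$ tend to $1$ in $C_s^mC_t^m$. For large $K$, the finitely many functions $p(s\circ t)$ are therefore derivable. Adding their gadgets finishes the proof. ∎

We fix $K$, $P$ and the two gadgets, scaled to have integer weights. These are finite objects that do not depend on any input.

## 3 Reducing PosSLP to feasibility

### 3.1 Simulating a straight-line program

A *damped program* starts from $0$ and $\varepsilon_0$ and applies $\ominus$ and $\odot$ to earlier values. Here $1/\varepsilon_0\ge2$ is an integer. We call the values of the program *signals*. Neither operation returns a value larger in absolute value than both operands, so all signals lie in $[-\varepsilon_0,\varepsilon_0]$.

The operations are distorted by $\varphi$, but this is harmless on very small numbers. Simulating arithmetic in this way is a known device, used for example by Miltzow and Schmiermann (2021).

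**Lemma 8.** A straight-line program of length $\ell$ with output $N$ can be turned in polynomial time into a damped program of length $O(\ell)$. For every $\varepsilon_0$, its output $z$ is negative if $N>0$ and positive otherwise, and
$$\varepsilon_0^{\,2^{O(\ell)}}\le|z|\le2^{-2^\ell}.$$

*Proof.* Rewrite the program so that it computes $1-2N$ using only subtractions and multiplications. Let $\varepsilon$ be an indeterminate. We represent each intermediate integer $k$ by a pair $(x,y)$ of rational functions with
$$x=kc\,\varepsilon^d+O(\varepsilon^{d+1}),\qquad y=c\,\varepsilon^d+O(\varepsilon^{d+1})$$
for some $c>0$ and $d\ge1$. The pair $(\varepsilon,\varepsilon)$ represents $1$. Since $\varphi(s)=s+O(s^3)$, products and differences are represented by
$$(x_1\odot x_2,\ y_1\odot y_2)\qquad\text{and}\qquad\big((x_1\odot y_2)\ominus(x_2\odot y_1),\ (y_1\odot y_2)\ominus0\big).$$
The first entry $z(\varepsilon)$ of the last pair thus has the sign of $1-2N\neq0$ for small $\varepsilon>0$.

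Suppose that both operands are quotients of integer polynomials whose coefficient vectors have $1$-norm at most $D$. Then the result is such a quotient with bound $4KD^4$. Hence $z(\varepsilon)$ has this form with bound $2^{2^j}$, for an easily computed $j=O(\ell)$ with $j\ge\ell$.

A non-zero integer polynomial of $1$-norm at most $D$ has no root in $(0,1/D]$, as its lowest term dominates there. So $z(\varepsilon)$ has constant sign on $(0,2^{-2^j}]$. We obtain an $\varepsilon$ in this interval from $\varepsilon_0$ by $j$ steps $s\mapsto s\odot s$. Then $|z|\le\varepsilon\le2^{-2^\ell}$.

The bound $4KD^4$ also holds for numerators and denominators of rational numbers. Starting from $D=1/\varepsilon_0$, it gives the lower bound on $|z|$. ∎

### 3.2 Assembling the network

Let the integer $C$ bound the absolute weights of both gadgets. Take it so large that, whenever $|s|,|t|\le\varepsilon_0\le1/C$, all their prices are defined and lie within $C\varepsilon_0$ of $1$. Put $M=2C+1$.

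**Algorithm 1: Map a damped program to a priced network**

*Data:* a damped program with $m$ operations.

*Result:* the weights and imbalances of a priced network.

1. Create the port for $1$. For each of the two initial signals $z$ and each $p\in P\setminus\{1\}$, create a port of price $p(z)$. Give all their hub arcs weight $M^m$.
2. For $k=1,\dots,m$, add a copy of the gadget for the $k$-th operation, with its weights multiplied by $M^{m-k}$. Substitute the operands for $s$ and $t$, and identify the input ports with the ports of the operands. The remaining nodes are new and are born, in their given order, after all existing nodes. They include the ports of the $k$-th result.
3. Delete all nodes not connected to the hubs, and let $n$ be the number of remaining nodes. Put $\theta=1/(100n^3)$ and $\varepsilon_0=\theta/(10C)$.
4. Number the nodes $1,\dots,n$ so that all arcs lead forward and $1^0$ is the first middle node. Put $\lambda_v=1+i\theta$ for the $i$-th node $v$. Replace every $\pi_v$ by $\lambda_v\pi_v$ and every $c_{vw}$ by $c_{vw}\lambda_w/\lambda_v^2$.

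The graph does not depend on $\varepsilon_0$, so Step 3 is not circular. Step 4 is the usual relabelling of generalized flows (see Végh, 2014).

**Lemma 9.** Algorithm 1 runs in polynomial time. It produces a connected network with $O(m)$ nodes and arcs, whose weights are at least $1/2$ and have $O(m)$ bits. Moreover,
$$1\le\pi_v\le1+2n\theta,\qquad \frac\theta2\le1-\frac{\pi_v}{\pi_w}\le2n\theta\quad\text{whenever }v\text{ precedes }w.\tag{4}$$

*Proof.* All arcs remain admissible in Step 2, since a gadget has no arc between two non-hub input nodes of the same layer. The numbering in Step 4 thus exists.

Only hub arcs of the signals' ports receive negative contributions. Operation $k$ subtracts at most $2CM^{m-k}$ from each, where the factor $2$ allows for equal operands. A hub arc of a port created by operation $j$, with $j=0$ for Step 1, therefore has weight at least
$$M^{m-j}-2C\sum_{k>j}M^{m-k}>0.$$
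Before Step 4, all non-zero weights are hence positive integers with $O(m)$ bits.

Gadgets have zero imbalances, so only the arcs of Step 1 contribute to any $B_v$. Step 4 divides $B_v$ by $\lambda_v$. We can thus compute all imbalances without evaluating any price beyond those of Step 1.

Before Step 4, all prices lie in $[1-\theta/10,1+\theta/10]$. Together with $1+\theta\le\lambda_v\le1+n\theta$, this gives (4) and the lower bound on the weights. ∎

### 3.3 Reading off a sign

Turn every arc $e=(v,w)$ of the network into an edge with
$$r_e=\frac1{4c_e},\qquad u_e=6n\theta c_e.$$
We write $x_e$ for its flow from $v$ to $w$. By (4), the flow $x_e^*$ of (1) lies in $[\theta/2,\,u_e-\theta/2]$.

For a signal $z$, let $w_z$ be the middle node of its port for $1+s$. Its price is $\lambda_{w_z}(1+z)$. Consider an edge $e=(v,w)$ of weight $c_e$, where $v\in\{\bot,1^0\}$ and $w=w_z$, and put $\bar u_e=2c_e(1-\lambda_v/\lambda_w)$. Then
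$$x_e^*-\bar u_e=2c_e\frac{\lambda_v}{\lambda_w}\cdot\frac z{1+z},\qquad \frac{c_ez^2}2\le\pi_wr_e(x_e^*-\bar u_e)^2\le2c_ez^2.\tag{5}$$
We use this in two ways.

- A *throttle at $z$* lowers the capacity of the existing edge $(\bot,w_z)$ to $\bar u_e$.
- A *spare line at $z$* is a new edge $(1^0,w_z)$ with $c_e=1$, $r_e=1/4$ and capacity $\bar u_e$.

The graph stays simple, because middle nodes were not adjacent. Every edge satisfies $2r_eu_e\le3n\theta$.

Let $\bar x$ equal $\bar u$ on spare lines and $x^*$ on all other edges. Fix an integer $\kappa>1+\sum_ec_e$, and set
$$\kappa_v=\kappa,\qquad\sigma_v=\kappa-\operatorname{net}_v(\bar x),\qquad\psi_v=1.$$
This defines a grid, which by (2) and Lemma 9 is computable in polynomial time. Its slacks are $\operatorname{sl}_v(x)=\operatorname{net}_v(x)-\operatorname{net}_v(\bar x)$.

**Lemma 10.** Every flow $x$ satisfies
$$\sum_v\pi_v\operatorname{sl}_v(x)\ \le\sum_{\text{spare lines at }z<0}2z^2\ -\sum_{e=(v,w)\text{ not spare}}\pi_wr_e(x_e-x_e^*)^2.$$

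*Proof.* Split the left-hand side into contributions of edges. Backward flow on an edge $(v,w)$ contributes at most zero, since $\pi_v<\pi_w$. By (1), the remaining contribution of the edge is
$$\pi_wr_e\big[(\bar x_e-x_e^*)^2-(x_e-x_e^*)^2\big].$$
If $e$ is not spare, then $\bar x_e=x_e^*$. On a spare line at $z\ge0$ we have $x_e\le\bar x_e\le x_e^*$, so the contribution is at most zero. On a spare line at $z<0$ it is at most $2z^2$, by (5). ∎

In particular, without throttles and spare lines, $x^*$ is the only feasible flow.

**Lemma 11.** Suppose that there is a spare line at some $z<0$, and that every throttle is at a negative signal. Then some feasible flow has only positive slacks. If there is no throttle, all slacks can be made at least $z^2/(32n^3)$.

*Proof.* We use a flow $\bar x+h\Delta$ with $\Delta=-1$ on the spare line $(v,w)=(1^0,w_z)$. To first order in $h$, this entry raises $\pi_v\operatorname{sl}_v$ at rate $\lambda_v$ and lowers $\pi_w\operatorname{sl}_w$ at rate $\lambda_v(1+z)$. The total gain is $\lambda_v|z|$.

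An edge $e=(v',w')$ that is not spare satisfies $\pi_{w'}\gamma_e'(x_e^*)=\pi_{v'}$. To first order, it therefore moves $\pi_{v'}\Delta_e$ units of price-weighted slack from $v'$ to $w'$ without loss. Choose $\Delta$ on a spanning tree of such edges so that every node gains at rate $\lambda_v|z|/n$, and let $\Delta$ vanish on all remaining edges. No tree edge has to move more than $\lambda_v$ units, so $|\Delta_e|\le2$.

At most $n$ edges change, and each has $r_e\le1/2$. For $0<h\le|z|/(8n^2)$, every slack is hence at least
$$\frac{h|z|}{2n}-2nh^2\ge\frac{h|z|}{4n}.$$
Since $2h<\theta/2$, all bounds on the flow hold, except possibly the capacity of a throttled edge. There $x_e^*<u_e$ by (5), so a small enough $h$ works. Without throttles, take $h=|z|/(8n^2)$. ∎

### 3.4 Final reduction

**Theorem 1.** From a straight-line program of length $\ell$ with output $N$, one can compute in polynomial time a grid with $O(\ell)$ nodes and edges, unit marginal costs and
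$$\prod_{a\in A}(1-2r_au_a)^{-1}\le2,$$
such that the following hold.

(a) If $N\le0$, then no flow has only non-negative slacks. In particular, the grid is infeasible.

(b) If $N>0$, then the grid is feasible and $0<b^{(0)}\le2^{-2^\ell}$. Every rational feasible flow has an entry whose denominator has at least $2^\ell-O(\ell)$ bits.

In particular, grid feasibility is PosSLP-hard under many-one reductions.

*Proof.* Take the damped program of Lemma 8, with output $z$. Append the signal $z'=0\ominus(z\odot z)$, which satisfies $-z^2\le z'<0$. Build the grid with a throttle at $z$ and a spare line at $z'$. The bound on the product follows from $|A|\le n^2$ and $2r_au_a\le3n\theta$.

Let $e=(\bot,w)$ be the throttled edge, and let $x$ be a flow with non-negative slacks. Lemma 10 and (5) give
$$\pi_wr_e(x_e-x_e^*)^2\le2z^4<\frac{z^2}4\le\pi_wr_e(u_e-x_e^*)^2,$$
so that
$$|x_e-x_e^*|<|u_e-x_e^*|.\tag{6}$$

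If $N\le0$, then $z>0$ and $x_e\le u_e<x_e^*$. This contradicts (6) and proves (a).

If $N>0$, then $z<0$, and Lemma 11 gives a feasible flow with positive slacks. By Lemma 10, every flow has a slack of at most $2z^4\le2^{-2^\ell}$. Lemma 1 now gives the bounds on $b^{(0)}$. Finally, (5) and (6) show that every feasible flow satisfies
$$0<u_e-x_e<2(u_e-x_e^*)\le5c_e\,2^{-2^\ell}.$$
Both $c_e$ and $u_e$ have $O(\ell)$ bits. A rational $x_e$ therefore has denominator at least $2^{2^\ell-O(\ell)}$. ∎

The product in Theorem 1 is the factor by which losses enter the sensitivity bounds of Rothschild (2023). The hardness thus appears even when that factor is small.

**Corollary 2.** The following hold without any complexity assumption.

(a) On strictly feasible grids, $\log(1/b^{(0)})$ is not polynomially bounded in the input size.

(b) No polynomial-time algorithm writes, for every strictly feasible grid, a feasible flow with numerators and denominators in binary.

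*Proof.* Apply Theorem 1(b) to programs of growing length with output $1$. ∎

## 4 Extending to the optimal cost

Corollary 2 leaves open whether the optimal cost can be approximated without writing down a flow. The model allows $2r_eu_e=1$, since $\gamma_e$ is then still strictly increasing on $[0,u_e]$. We now show that a path of such lines turns a tiny surplus into a large saving.

**Theorem 2.** From a straight-line program with output $N$ and an integer $\Gamma\ge1$ in binary, one can compute in polynomial time a number $S>0$ and a strictly feasible grid, some of whose edges have $2r_eu_e=1$, such that
$$p^*\le S\ \text{ if }N>0,\qquad p^*\ge2\Gamma S\ \text{ if }N\le0.$$
Hence it is PosSLP-hard to approximate the optimal cost of such grids within a factor $\Gamma$.

*Proof.* Take $z$ from Lemma 8. By $k+1$ steps $s\mapsto s\odot s$ starting at $\varepsilon_0$, followed by one step $s\mapsto0\ominus s$, append a signal $z'$ with $-2^{-2^{k+1}}\le z'<0$. Let $G_0$ be the grid with spare lines at $z$ and $z'$ and no throttle.

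It has $n=O(\ell+k)$ nodes. By Lemma 8, $\log_2(32n^3/z^2)\le2^{O(\ell)}\log n$, with constants independent of $k$. Taking $k$ to be a large constant multiple of $\ell$ thus ensures that
$$\frac{z^2}{32n^3}\ge2^{-2^k}.\tag{7}$$

Attach a path $v_0,v_1,\dots,v_k=\top$ whose edges have $r=1$ and $u=1/2$. On these edges,
$$\gamma(1/2-\delta)=1/4-\delta^2.$$
Give the new nodes demand $\kappa$. Give $v_0$ supply $\kappa+1/2$, give $v_1,\dots,v_{k-1}$ supply $\kappa+1/4$, and lower $\sigma_\top$ by $1/4$. Let $S$ be the total supply. All marginal costs are $1$, except that production above $\kappa$ at $v_0$ costs $8\Gamma S$ per unit.

Write the flow on $(v_i,v_{i+1})$ as $1/2-\delta_i$, and suppose first that the path carries no backward flow. The slack is then $\delta_0$ at $v_0$ and $\delta_i-\delta_{i-1}^2$ at $v_i$ for $0<i<k$. The slack at $\top$ is its slack in $G_0$ minus $\delta_{k-1}^2$.

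Apply Lemma 11 to $z'$, and let all $\delta_i$ equal one small positive number. All slacks are then positive, so the grid is strictly feasible.

Assume that $N>0$. Take $\delta_i=2^{-2^i}$, so that $v_0$ sends nothing. By Lemma 11 and (7), $G_0$ can cover the resulting deficit $2^{-2^k}$ at $\top$. No expensive power is used, so $p^*\le S$.

Assume instead that $N\le0$ and that some feasible flow produces less than $\kappa+1/4$ at $v_0$. For each path edge, either $\delta_i=1/2$ or the edge carries no backward flow. In both cases we get $\delta_0>1/4$ and $\delta_i\ge\delta_{i-1}^2$.

The restriction of the flow to $G_0$ therefore has non-negative slacks, and its slack at $\top$ exceeds $4^{-2^k}$. Since $z>0$, Lemma 10 bounds that slack by $2z'^2\le4^{-2^k}$, a contradiction. Every feasible flow thus uses at least $1/4$ unit of expensive power, and $p^*\ge2\Gamma S$. ∎

## 5 Discussion and future directions

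### 5.1 Model assumptions

Our grids have two nodes of large degree, need not be planar, and have resistances of exponentially different sizes. We do not know whether Theorem 1 holds for planar grids, for trees, or for data encoded in unary.

The gadgets of Proposition 1 come from an existence proof, and we have not computed their size. This suffices for the reductions, but small explicit gadgets would be of interest.

### 5.2 Algorithmic assumptions

Our results concern demands that must be met exactly. They are hence consistent with the algorithms of Végh (2014) and Jiang et al. (2026). They are also consistent with Rothschild's FPTAS, whose margin assumption excludes the grids of Theorem 1.

Corollary 2(b) concerns binary output and does not rule out succinct descriptions of flows. Theorem 2 does not depend on how flows are represented, but its proof uses lines whose marginal gain vanishes at capacity. PosSLP is not known to be NP-hard, and we claim no NP-hardness.

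## 6 Summary

We asked what a grid with quadratic losses can compute. In Chapter 2, we found a finite family of prices that reproduces itself under two arithmetic operations. In Chapter 3, we chained the resulting gadgets to show that feasibility is PosSLP-hard, that the margin can be doubly exponentially small, and that rational feasible flows can require exponentially many bits. In Chapter 4, we added lines with vanishing marginal gain and showed that the optimal cost then becomes PosSLP-hard to approximate within any given factor.
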